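\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\starM}{\star_M}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}{\mathrm{tot}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\bdiag}{bdiag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
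\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ogroup}{O}

\title[The Price of the Symmetry-Adapted Basis]{Tensor-Tensor Products, Stationary Data, and the Price of the Symmetry-Adapted Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Low-rank approximation under the $\starM$-product depends on a unitary matrix $M$. When a finite group acts on the tubes, representation theory suggests the symmetry-adapted basis. We determine how much this choice can lose, for random tensors whose second moments are invariant under a multiplicity-free representation. If the tensor has matrix kurtosis $\kappa$, then the symmetry-adapted basis at rank $6\kappa(1+1/\eps)^2r$ has expected squared error at most $1+\eps$ times that of any fixed unitary $M$ at rank $r$. The linear dependence on $\kappa$ is necessary, and $\kappa\le 5$ for every log-concave tensor. For centered Gaussian tensors, rank $(2+\eps)r$ gives an error ratio $O(\eps^{-3})$ as $\eps\to0$, and the factor $2$ is sharp. The constants do not depend on the dimensions or the group. The proofs rest on a stable form of a lemma of Flanders: a random matrix of bounded kurtosis that is close to low rank is close to one fixed compression space. As applications, we treat the $\starM$-nuclear norm and the discrete cosine transform of reversible Markov data.
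\end{abstract}

\maketitle

\section{Introduction}

Videos, hyperspectral images, and simulation snapshots are naturally stored as third-order tensors, and many decompositions have been designed to compress them \cite{KB}. The $\starM$-product \cite{KM,KKA} leads to one of the simplest. A matrix $M$ is applied along the third mode, and each resulting frontal slice is truncated by a matrix singular value decomposition (SVD). When $M$ is unitary, this gives a best approximation of the prescribed $\starM$-rank \cite{KHAN}.

That guarantee holds for one $M$ at a time, and different matrices can give very different errors. In practice one either takes a standard transform, such as the discrete Fourier or cosine transform, or searches for $M$ by nonconvex optimization \cite{KLL,NK}. Dunbar and Newman \cite{DN} ask which basis of the tubes should be used, and they give an algebraic answer. If a finite group acts on the tubes, then Schur's Lemma singles out the \emph{symmetry-adapted basis}. In this basis they describe the equivariant tubal multiplications and relate $\starM$-semidefinite programs to invariant ones. They also propose optimizing over $M$ as a further problem.

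Equivariance does not by itself say whether the symmetry-adapted basis compresses well, or how much an optimized $M$ could gain. The classical optimality of decorrelating transforms concerns linear approximation, whereas the SVD chooses new singular vectors for every sample. The difference is real: mixing independent Gaussian slices can halve their numerical rank (Example~\ref{ex:two}). We show that, for centered Gaussian data, this is essentially the most that can happen.

\subsection{Our Contributions}

We consider a random tensor $\cA$ whose second moments are invariant under a multiplicity-free representation acting on its tubes. The basic example is a sequence of frames that is stationary under cyclic shifts, for which the symmetry-adapted transform $S$ is the Fourier transform. The correlations within a frame are arbitrary. We write $\cE_r(\cA;M)$ for the squared error of the best approximation of $\starM$-rank at most $r$. The competing unitary matrix $M$ may depend on the law of $\cA$, but not on the sample.

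\begin{itemize}
\item For every such tensor with finite fourth moments, and all $M$, $r\ge1$, and $\eps>0$, we prove
\[
\E\,\cE_{s}(\cA;S)\le(1+\eps)\,\E\,\cE_r(\cA;M),\qquad s=\lfloor 6\kappa(1+1/\eps)^2r\rfloor
\]
(Theorem~\ref{thm:main}). Here $\kappa$ is the matrix kurtosis of $\cA$ (Definition~\ref{def:kurt}). It is $1$ for Gaussian tensors and at most $5$ for log-concave tensors. The linear dependence of $s$ on $\kappa$ cannot be improved.

\item For centered Gaussian tensors, we find the exact threshold. Rank $(2+\eps)r$, with $0<\eps\le 1$, gives an error ratio $O(\eps^{-3})$, and rank $2r$ gives a ratio $O(r^3)$. At rank $2r-1$ the ratio is unbounded.

\item We deduce both results from theorems about a single random matrix $X$ (Theorems~\ref{thm:flanders} and~\ref{thm:gauss}). They state that a fixed pair of projections, of rank $O(\kappa r)$, approximates $X$ on average almost as well as its own truncated SVD of rank $r$.

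\item We show that $S$ minimizes the expected $\starM$-nuclear norm up to a factor $2\sqrt{3\kappa}$. We also extend the bounds, with an extra factor $7$, to the cosine transform of frames generated by a stationary reversible Markov chain with nonnegative spectrum.
\end{itemize}

\subsection{Related Work}

The closest earlier work concerns slices of size $1\times1$. Mallat and Zeitouni \cite{MZ} conjectured that the Karhunen--Lo\`eve basis is optimal when one keeps the $r$ largest coordinates of a Gaussian vector. Litvak and Tikhomirov \cite{LT} proved this up to a universal constant, with no increase in $r$. They also showed that $2r$ fixed coordinates do as well as $r$ adaptive ones, up to a constant \cite[Proposition 7.1]{LT}. Our matrix theorems are noncommutative analogues of the second statement. Example~\ref{ex:two} shows that the first statement fails for matrix slices.

Flanders \cite{Fl} observed that a linear space of matrices of rank at most $r$ has, in suitable bases, all its nonzero entries in $r$ rows and $r$ columns. It follows that noncommutative rank is at most twice commutative rank \cite{FR}. We need a version that tolerates errors, with constants independent of the dimension. Noncommutative Khintchine inequalities give row and column decompositions in Schatten classes \cite{LP,HM}, including exponents $0<p<1$ \cite{PR} and interpolation spaces \cite{Ca}. Those quantities grow with the leading singular values, which the truncation error ignores, so our results correspond to the endpoint $p=0$. We borrow three ideas from this literature: operator scaling \cite{Gu}, in a substochastic form related to \cite{FSG}; the fourth moment method, as in \cite{HM}; and subharmonicity as a substitute for convexity, as in \cite{PR}.

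In the tensor literature, Mor \cite{Mor} characterizes the tubal products that satisfy an Eckart--Young theorem, and \cite{HUH,HK} develop SVDs over group algebras and $*$-algebras. We are not aware of an earlier dimension-free bound on the low-rank error of the symmetry-adapted transform relative to that of the best unitary transform.

\subsection{Organization}

Section~\ref{sec:notation} defines the errors and the matrix kurtosis. Section~\ref{sec:matrix} proves the two theorems on random matrices. Section~\ref{sec:tensor} combines them with Schur's Lemma and gives the lower bounds. Section~\ref{sec:apps} contains the applications. One calculation is deferred to the appendix.

\section{Notation and Background}\label{sec:notation}

We follow the notation of \cite{DN}. The field $\bbF$ is $\bbR$ or $\bbC$, and $\Ogroup_n(\bbF)$ is the orthogonal or unitary group, respectively. For $\cA\in\bbF^{n_1\times n_2\times n_3}$, the tensor $\cA\times_3M$ has frontal slices $\sum_k M_{jk}\cA_{:,:,k}$. The block diagonal matrix formed by the frontal slices of $\cA$ is $\bdiag(\cA)$. A \emph{projection} always means an orthogonal projection on a complex space, and $P^\perp=I-P$.

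\subsection{Truncation Errors}

For a matrix $X$ with singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, set
\[
\tail_r(X)=\sum_{i>r}\sigma_i(X)^2,\qquad \|X\|_4^4=\sum_i\sigma_i(X)^4=\|X^HX\|_F^2.
\]
The tail is the squared Frobenius distance from $X$ to the complex matrices of rank at most $r$. If $X$ is real, a real matrix attains this distance. Multiplying $X$ on either side by a contraction does not increase any singular value.

A pair of projections defines the \emph{compression space} $\{X: P^\perp XQ^\perp=0\}$. Since $X-P^\perp XQ^\perp=PX+P^\perp XQ$, we have
\begin{equation}\label{eq:cover}
\tail_s(X)\le\|P^\perp XQ^\perp\|_F^2\qquad\text{whenever } s\ge\rank P+\rank Q.
\end{equation}

\begin{defn}[Truncation errors]
For $M\in\Ogroup_{n_3}(\bbF)$, define
\[
\cE_r(\cA;M)=\sum_{k}\tail_r\big((\cA\times_3M)_{:,:,k}\big),\qquad
\cE^{\tot}_r(\cA;M)=\tail_r\big(\bdiag(\cA\times_3M)\big).
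\]
\end{defn}

These are the squared errors of the two truncations in \cite{KHAN}. The first keeps $r$ singular values in every slice. The second keeps the $r$ largest singular values among all slices.

\subsection{Matrix Kurtosis}

We regard complex matrices and tensors as elements of real vector spaces. In particular, \emph{Gaussian} means that the real and imaginary parts of the entries are jointly Gaussian, possibly degenerate. Second moments are always uncentered. For a random vector $\xi$, let $\widetilde\xi$ be the centered Gaussian vector with the same second moments.

\begin{defn}[Matrix kurtosis]\label{def:kurt}
Let $\xi$ have finite fourth moments. Its matrix kurtosis $\kappa(\xi)$ is the least $\kappa\ge1$ such that
\[
\E\|L\xi\|_4^4\le\kappa\,\E\|L\widetilde\xi\|_4^4
\]
for every real-linear map $L$ into a space of complex matrices, of any size.
\end{defn}

The kurtosis does not increase under linear maps. The right-hand side is computed by Wick's formula. For independent real standard Gaussians $g_a$ and complex matrices $B_a$,
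\begin{equation}\label{eq:wick}
\E\Big\|\sum_a g_aB_a\Big\|_4^4=\sum_{a,b}\Big(\|B_aB_b^H\|_F^2+\|B_a^HB_b\|_F^2+\re\tr\big((B_a^HB_b)^2\big)\Big).
\end{equation}
In each summand, the third term is bounded in absolute value by the second. Hence every summand is nonnegative, and
\begin{equation}\label{eq:wickbound}
\E\Big\|\sum_a g_aB_a\Big\|_4^4\le\Big\|\sum_aB_a^HB_a\Big\|_F^2+2\Big\|\sum_aB_aB_a^H\Big\|_F^2.
\end{equation}

For log-concave laws we use a theorem of Letwin \cite[Theorem 1.2]{Le}. If $\zeta$ is log-concave with mean zero and identity covariance, then
\begin{equation}\label{eq:letwin}
\Var(\zeta^\top B\zeta)\le8\|B\|_F^2\qquad\text{for every real symmetric } B.
\end{equation}

\begin{lemma}[Bounds on the kurtosis]\label{lem:kurt}
Let $\xi$ have finite fourth moments.
\begin{enumerate}
\item If $c\ge1$ and $\E\,q(\xi)^2\le c\,\E\,q(\widetilde\xi)^2$ for all real quadratic forms $q$, then $\kappa(\xi)\le c$. In particular, $\kappa(\xi)$ is finite.
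\item If $\xi$ is Gaussian, then $\kappa(\xi)=1$. If $\xi$ is log-concave, then $\kappa(\xi)\le5$. The mean is arbitrary in both cases.
\item If $\xi$ is an affine image of independent real variables with mean $0$, variance $1$, and fourth moments at most $\beta$, where $\beta\ge3$, then $\kappa(\xi)\le(\beta+1)/2$.
\item If $\xi$ is a finite mixture of vectors $\xi_i$ with weights $p_i>0$, then $\kappa(\xi)\le\max_i\kappa(\xi_i)/p_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\|(Lx)^H(Lx)\|_F^2$ is a sum of squares of real quadratic forms in $x$, which gives the bound in (1). If $\E\,q(\widetilde\xi)^2=0$, then $q$ vanishes on the support of $\widetilde\xi$, a subspace that contains $\xi$ almost surely. Since the space of quadratic forms is finite dimensional, some finite $c$ works.

For (2) and (3), we may take $\xi=(1,\zeta)$, where $\zeta$ has mean zero and identity covariance. Write $q(\xi)=\alpha+2b^\top\zeta+\zeta^\top B\zeta$ with $B$ symmetric. Then $q(\xi)$ and $q(\widetilde\xi)$ have the same mean, and $\Var q(\widetilde\xi)=2\alpha^2+4\|b\|^2+2\|B\|_F^2$. In the Gaussian case $\Var q(\xi)=4\|b\|^2+2\|B\|_F^2$. In general, if $\Var(\zeta^\top B\zeta)\le2c\|B\|_F^2$, then
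\[
\Var q(\xi)\le\big(2\|b\|+\sqrt{2c}\,\|B\|_F\big)^2\le(1+c)\Var q(\widetilde\xi).
\]
By \eqref{eq:letwin}, we may take $c=4$ in the log-concave case. For independent coordinates, $\Var(\zeta^\top B\zeta)=\sum_i(\E\zeta_i^4-1)B_{ii}^2+2\sum_{i\ne j}B_{ij}^2$, so we may take $c=(\beta-1)/2$. Now apply (1).

For (4), $\widetilde\xi$ has the law of an independent sum $\sum_i\sqrt{p_i}\,\widetilde\xi_i$. Discarding summands in \eqref{eq:wick} gives $\E\|L\widetilde\xi\|_4^4\ge\sum_ip_i^2\,\E\|L\widetilde\xi_i\|_4^4$. On the other hand, $\E\|L\xi\|_4^4\le\sum_ip_i\kappa(\xi_i)\,\E\|L\widetilde\xi_i\|_4^4$.
\end{proof}

\section{Properties of Random Matrices Near Low Rank}\label{sec:matrix}

In this section we prove two converses to \eqref{eq:cover}, in which $X$ is random and the projections are not. When we call $X$ \emph{block diagonal}, the blocks are fixed and may be rectangular. Block diagonal projections are then understood with respect to the same partitions of the rows and columns.

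In both theorems, it is enough to prove the error bound with $\E\tail_r(X)$ replaced by an arbitrary number $\eta>\E\tail_r(X)$. Indeed, the admissible pairs $(P,Q)$ form a compact set on which the error is continuous.

\subsection{Matrices of Bounded Kurtosis}

Moments of $X$ cannot detect its tail directly, because the leading singular values may be arbitrarily large. We first damp the directions in which the variance exceeds a level $\tau$. The left and right dampings must be chosen together.

\begin{lemma}[Capped scaling]\label{lem:scale}
Let $X$ be a random complex matrix with $\kappa(X)\le\kappa$, and let $\tau>0$. There are deterministic matrices $0\prec U\preceq I$ and $0\prec V\preceq I$ and deterministic projections $P,Q$ such that $Y=U^{1/2}XV^{1/2}$ and $\mu=\E\|Y\|_F^2$ satisfy
\begin{align}
\tau\max\{\rank P,\rank Q\}+\E\|P^\perp XQ^\perp\|_F^2&\le\mu,\label{eq:scale1}\\
\E\|Y\|_4^4&\le3\kappa\tau\mu.\label{eq:scale2}
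\end{align}
If $X$ is block diagonal, then $P$ and $Q$ can be taken block diagonal.
\end{lemma}

\begin{proof}
Minimize
\[
\E\tr(UXVX^H)-\tau\log\det U-\tau\log\det V
\]
over $0\prec U\preceq I$ and $0\prec V\preceq I$. All three terms are nonnegative, and the sum tends to infinity as $U$ or $V$ becomes singular. Thus a minimizer $(U,V)$ exists.

Put $B=\E\,XVX^H$. Then $U$ minimizes $\tr(UB)-\tau\log\det U$ subject to $0\prec U\preceq I$. Work in an orthonormal eigenbasis of $B$, with eigenvalues $b_i$. Replacing $U$ by its diagonal preserves the constraints and $\tr(UB)$. By Hadamard's inequality, it strictly increases the determinant unless $U$ is already diagonal. So $U$ is diagonal, and scalar minimization gives $U_{ii}=1$ if $b_i\le\tau$ and $U_{ii}=\tau/b_i$ otherwise.

Let $P$ project onto the eigenvectors with $b_i>\tau$. Since $\E\,YY^H=U^{1/2}BU^{1/2}$, we obtain
\[
\E\,YY^H\preceq\tau I,\qquad \E\|PY\|_F^2=\tau\rank P,\qquad P^\perp U^{1/2}=P^\perp.
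\]
The same argument applied to $V$ gives a projection $Q$ with
\[
\E\,Y^HY\preceq\tau I,\qquad \E\|YQ\|_F^2=\tau\rank Q,\qquad V^{1/2}Q^\perp=Q^\perp.
\]
Now $P^\perp YQ^\perp=P^\perp XQ^\perp$, and $\|Y\|_F^2-\|P^\perp YQ^\perp\|_F^2$ is at least as large as each of $\|PY\|_F^2$ and $\|YQ\|_F^2$. This proves \eqref{eq:scale1}. By Definition~\ref{def:kurt} and \eqref{eq:wickbound},
\[
\E\|Y\|_4^4\le\kappa\big(\|\E\,Y^HY\|_F^2+2\|\E\,YY^H\|_F^2\big)\le3\kappa\tau\mu,
\]
because both expected matrices have trace $\mu$ and eigenvalues in $[0,\tau]$. For block diagonal $X$, restrict the minimization to block diagonal $U,V$ and choose the eigenbases block by block.
\end{proof}

\begin{theorem}[Stable Flanders lemma]\label{thm:flanders}
Let $X$ be a random complex matrix with $\kappa(X)\le\kappa$, let $r\ge1$ be an integer, and let $\eps>0$. There are deterministic projections $P,Q$, each of rank at most $3\kappa(1+1/\eps)^2r$, such that
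\[
\E\|P^\perp XQ^\perp\|_F^2\le(1+\eps)\,\E\tail_r(X).
\]
If $X$ is block diagonal, then $P$ and $Q$ can be taken block diagonal.
\end{theorem}

\begin{proof}
Fix $\eta>\E\tail_r(X)$ and apply Lemma~\ref{lem:scale} with $\tau=\eps^2\eta/(3\kappa r(1+\eps))$. By Cauchy--Schwarz,
\[
\|Y\|_F^2=\tail_r(Y)+\sum_{i\le r}\sigma_i(Y)^2\le\tail_r(X)+\sqrt r\,\|Y\|_4^2.
\]
Taking expectations and using \eqref{eq:scale2} gives
\[
\mu\le\eta+\sqrt{3\kappa r\tau\mu}=\eta+\eps\sqrt{\eta\mu/(1+\eps)}.
\]
If $\eta<\mu/(1+\eps)$, the right-hand side is less than $\mu$, which is impossible. Hence $\mu\le(1+\eps)\eta$. By \eqref{eq:scale1}, the error is at most $(1+\eps)\eta$, and both ranks are at most $\mu/\tau\le3\kappa(1+1/\eps)^2r$.
\end{proof}

\subsection{Gaussian Matrices}

For Gaussian matrices, the rank of each projection can be brought down to $r$, as in Flanders' lemma.

\begin{theorem}[Gaussian stable Flanders lemma]\label{thm:gauss}
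Let $X$ be a centered Gaussian complex matrix, and let $r,s$ be integers with $1\le r\le s<2r$. There are deterministic projections $P,Q$, each of rank at most $s$, such that
\[
\E\|P^\perp XQ^\perp\|_F^2\le1920\Big(\frac{r}{s+1-r}\Big)^3\,\E\tail_r(X).
\]
If $X$ is block diagonal, then $P$ and $Q$ can be taken block diagonal.
\end{theorem}

In the exact case, $P$ and $Q$ project onto the column and row spaces of one generic matrix. We will use the leading singular spaces of one sample of $X$, after moving it slightly in an imaginary direction. The perturbation allows us to use the positivity of a complex Hessian.

Fix $\delta>0$. Choose a smooth function $\chi:\bbR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[1+\delta,\infty)$. Define
\[
h(x)=\int_0^x\chi(v)\,dv,\qquad f(x)=\int_0^x\frac{h(v)}{v}\,dv,\qquad \psi(Z)=\tr f(Z^HZ),\qquad R(Z)=\tr h(Z^HZ).
\]
Let $P_Z$ and $Q_Z$ project onto the left and right singular vectors of $Z$ with singular values greater than $1$. Since $\min\{x,1\}\le h(x)\le\min\{x,1+\delta\}$, the function $R$ is a smoothed rank:
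\begin{equation}\label{eq:softrank}
\rank P_Z=\rank Q_Z\le R(Z)\le(1+\delta)r+\tail_r(Z).
\end{equation}

\begin{lemma}\label{lem:levi}
The function $\psi$ is $C^2$, and its derivatives of order at most two grow at most polynomially. It satisfies $\frac{d}{dt}\psi(e^tZ)=2R(e^tZ)$ for real $t$. For all matrices $Z$ and $A$ of the same size,
\begin{equation}\label{eq:levi}
\mathcal L_Z(A):=\frac{\partial^2}{\partial z\,\partial\bar z}\,\psi(Z+zA)\Big|_{z=0}\ \ge\ \|P_Z^\perp AQ_Z^\perp\|_F^2.
\end{equation}
In particular, $\psi$ is plurisubharmonic.
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Set $\delta=(s+1-r)/(8r)$, so that $0<\delta\le1/8$ and $s+1=(1+8\delta)r$. Fix $\eta>\E\tail_r(X)$. Rescaling $X$ and $\eta$ together, we may assume that $\eta=\delta r/10$.

Write $X=\sum_ag_aA_a$ with independent real standard Gaussians $g_a$, and let $X'=\sum_ag_a'A_a$ be an independent copy. For $t,y\in\bbR$, define
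\[
Z_{t,y}=e^t\big(\cosh(y)X+\ii\sinh(y)X'\big),\qquad u(t,y)=\E\,\psi(Z_{t,y}).
\]
The growth bounds in Lemma~\ref{lem:levi} justify differentiation under the expectation and Gaussian integration by parts. In particular, $\partial_tu=2\,\E R(Z_{t,y})$.

\emph{Step 1: $u$ is convex.} The formula for $Z_{t,y}$ is holomorphic in $(t,y)\in\bbC^2$, so $u$ extends to a plurisubharmonic $C^2$ function on $\bbC^2$. Adding $\ii\theta$ to $t$ multiplies $Z_{t,y}$ by a scalar of modulus one, which does not change $\psi$. Adding $\ii\theta$ to $y$ has the same effect as replacing $(X,X')$ by
\[
(X\cos\theta-X'\sin\theta,\ X\sin\theta+X'\cos\theta),
\]
which has the same law. So the extension depends only on the real parts of $t$ and $y$. Its complex Hessian is then one quarter of the real Hessian of $u$, and $u$ is convex on $\bbR^2$.

\emph{Step 2: comparison with $y=0$.} The function $u$ is even in $y$, because $X'$ is symmetric. Hence $u(t,y)\ge u(t,0)$. Next, the coefficients $e^{t-v}\cosh(y+v)$ and $e^{t-v}\sinh(y+v)$ stay bounded as $v\to+\infty$. The convex function $v\mapsto u(t-v,y+v)$ is therefore bounded above on $[0,\infty)$, and so it is nonincreasing on $\bbR$. We conclude that
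\begin{equation}\label{eq:compare}
\partial_yu\le\partial_tu,\qquad\text{and}\qquad u(t,0)\le u(t,y)\le u(t+y,0)\quad\text{for }y\ge0.
\end{equation}

\emph{Step 3: the perturbation adds little rank.} Put $Z=Z_{0,\delta}$. By convexity in $t$ and \eqref{eq:compare},
\[
\partial_tu(0,\delta)\le u(1,\delta)-u(0,\delta)\le u(1+\delta,0)-u(0,0)\le(1+\delta)\,\partial_tu(1+\delta,0).
\]
Since $e^{2+2\delta}\le10$, inequality \eqref{eq:softrank} gives
\begin{equation}\label{eq:rank}
\E R(Z)\le(1+\delta)\,\E R(e^{1+\delta}X)\le(1+\delta)\big((1+\delta)r+10\eta\big)\le(1+4\delta)r.
\end{equation}

\emph{Step 4: the singular spaces of $Z$ compress the coefficients.} Write $\alpha=\cosh\delta$ and $\beta=\sinh\delta$, and let $D$ denote the real derivative. Integrating by parts in $g_a$ and $g_a'$ gives
\begin{align*}
\partial_yu(0,\delta)&=\sum_a\E\big(\beta g_a\,D\psi(Z)[A_a]+\alpha g_a'\,D\psi(Z)[\ii A_a]\big)\\
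&=\alpha\beta\sum_a\E\big(D^2\psi(Z)[A_a,A_a]+D^2\psi(Z)[\ii A_a,\ii A_a]\big)
=4\alpha\beta\sum_a\E\,\mathcal L_Z(A_a).
\end{align*}
Put $\Delta(Z)=\sum_a\|P_Z^\perp A_aQ_Z^\perp\|_F^2$. Using $\alpha\beta\ge\delta$ together with \eqref{eq:levi}, \eqref{eq:compare}, and \eqref{eq:rank}, we find
\begin{equation}\label{eq:cost}
\E\,\Delta(Z)\le\frac{\partial_tu(0,\delta)}{4\delta}=\frac{\E R(Z)}{2\delta}\le\frac{3r}{4\delta}.
\end{equation}

\emph{Step 5: choice of a sample.} By \eqref{eq:softrank}, \eqref{eq:rank}, and Markov's inequality,
\[
\mathbb P(\rank P_Z\le s)\ge1-\frac{1+4\delta}{1+8\delta}\ge2\delta.
\]
By \eqref{eq:cost}, some outcome in this event has $\Delta(Z)\le3r/(8\delta^2)$. Fix such an outcome and take $P=P_Z$ and $Q=Q_Z$. For these deterministic projections,
\[
\E\|P^\perp XQ^\perp\|_F^2=\sum_a\|P^\perp A_aQ^\perp\|_F^2\le\frac{3r}{8\delta^2}=\frac{15\,\eta}{4\delta^3}=1920\Big(\frac{r}{s+1-r}\Big)^3\eta.
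\]
If $X$ is block diagonal, then so are $Z$ and the spectral projections of $ZZ^H$ and $Z^HZ$.
\end{proof}

\section{Stationary Tensors and the Symmetry-Adapted Basis}\label{sec:tensor}

Section~\ref{sec:matrix} replaces the truncation error by a fixed quadratic form. The expectation of a quadratic form depends only on second moments, and Schur's Lemma controls those.

\subsection{Group Representations and Decorrelation}

Let $G$ be a finite group and $\rho:G\to\Ogroup_{n_3}(\bbF)$ a representation. We call $\rho$ \emph{multiplicity-free} if its irreducible summands over $\bbF$ are pairwise nonisomorphic. In that case, $S\in\Ogroup_{n_3}(\bbF)$ is \emph{symmetry-adapted} if the representation $g\mapsto S\rho(g)S^H$ is block diagonal with irreducible blocks. Examples are the unitary Fourier matrix for cyclic shifts over $\bbC$, the Walsh--Hadamard matrix for the regular representation of $(\mathbb Z/2)^d$, and any orthogonal matrix with a constant first row for the permutation representation of the symmetric group.

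A random tensor $\cA\in\bbF^{n_1\times n_2\times n_3}$ is \emph{$\rho$-stationary} if $\cA\times_3\rho(g)$ has the same second moments as $\cA$ for all $g\in G$. This holds, for instance, when the law of $\cA$ is invariant and has finite second moments.

For a complex-linear functional $\ell$ on $\bbC^{n_1\times n_2}$, let $a_\ell\in\bbC^{n_3}$ have entries $\ell(\cA_{:,:,k})$. Put $\Gamma_\ell=\E\,a_\ell a_\ell^H$ if $\bbF=\bbC$, and let $\Gamma_\ell$ be the real part of this matrix if $\bbF=\bbR$. In both cases, every row vector $w$ over $\bbF$ satisfies
\begin{equation}\label{eq:gamma}
\E\Big|\ell\Big(\sum_kw_k\cA_{:,:,k}\Big)\Big|^2=w\Gamma_\ell w^H.
\end{equation}

\begin{defn}[Decorrelating transform]
Let $\lambda\ge1$. A matrix $S\in\Ogroup_{n_3}(\bbF)$ is $\lambda$-decorrelating for $\cA$ if
\[
\Diag(S\Gamma_\ell S^H)\preceq\lambda\,S\Gamma_\ell S^H\qquad\text{for every }\ell,
\]
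where $\Diag$ sets the off-diagonal entries to zero.
\end{defn}

\begin{proposition}\label{prop:schur}
If $\rho$ is multiplicity-free and $\cA$ is $\rho$-stationary, then every symmetry-adapted $S$ is $1$-decorrelating for $\cA$.
\end{proposition}

\begin{proof}
The action of $g$ sends $a_\ell$ to $\rho(g)a_\ell$, so stationarity gives $\rho(g)\Gamma_\ell\rho(g)^H=\Gamma_\ell$. Thus $S\Gamma_\ell S^H$ commutes with every $S\rho(g)S^H$. Its off-diagonal blocks intertwine nonisomorphic irreducibles and vanish by Schur's Lemma. Each diagonal block is self-adjoint and has invariant eigenspaces, so it is scalar. Hence $S\Gamma_\ell S^H$ is diagonal.
\end{proof}

\subsection{Comparison with an Arbitrary Transform}

Any projections chosen for the slices of one transform can be reassigned to the slices of a decorrelating transform.

\begin{lemma}[Transfer of projections]\label{lem:transfer}
Let $S$ be $\lambda$-decorrelating for $\cA$, and let $M\in\Ogroup_{n_3}(\bbF)$. Denote the frontal slices of $\cA\times_3M$ by $X_j$ and those of $\cA\times_3S$ by $Z_k$. For any deterministic projections $P_j,Q_j$, there is a deterministic permutation $\pi$ such that
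\[
\sum_j\E\|P_j^\perp Z_{\pi(j)}Q_j^\perp\|_F^2\le\lambda\sum_j\E\|P_j^\perp X_jQ_j^\perp\|_F^2.
\]
\end{lemma}

\begin{proof}
Put $W=MS^H$, so that $X_j=\sum_kW_{jk}Z_k$. By \eqref{eq:gamma} and the hypothesis on $S$,
\[
\sum_k|W_{jk}|^2\,\E|\ell(Z_k)|^2\le\lambda\,\E|\ell(X_j)|^2\qquad\text{for every }\ell.
\]
Sum this over the functionals given by the entries of $X\mapsto P_j^\perp XQ_j^\perp$, and then over $j$:
\[
\sum_{j,k}|W_{jk}|^2\,\E\|P_j^\perp Z_kQ_j^\perp\|_F^2\le\lambda\sum_j\E\|P_j^\perp X_jQ_j^\perp\|_F^2.
\]
The matrix $(|W_{jk}|^2)$ is doubly stochastic, so by Birkhoff's theorem it is an average of permutation matrices. One of these permutations satisfies the claim.
\end{proof}

\begin{theorem}[Price of the symmetry-adapted basis]\label{thm:main}
Let $\cA\in\bbF^{n_1\times n_2\times n_3}$ be a random tensor with $\kappa(\cA)\le\kappa$, and let $S$ be $\lambda$-decorrelating for $\cA$. In particular, one may take $\lambda=1$ if $\cA$ is stationary under a multiplicity-free representation and $S$ is symmetry-adapted. Fix $M\in\Ogroup_{n_3}(\bbF)$ and an integer $r\ge1$.
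\begin{enumerate}
\item For every $\eps>0$ and $s=\lfloor6\kappa(1+1/\eps)^2r\rfloor$,
\[
\E\,\cE_s(\cA;S)\le\lambda(1+\eps)\,\E\,\cE_r(\cA;M).
\]
\item If $\cA$ is centered Gaussian, then for every integer $s$ with $r\le s<2r$,
\[
\E\,\cE_{2s}(\cA;S)\le1920\,\lambda\Big(\frac{r}{s+1-r}\Big)^3\,\E\,\cE_r(\cA;M).
\]
\end{enumerate}
Both statements also hold with $\cE^{\tot}$ in place of $\cE$ on both sides.
\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{lem:transfer}. Each $X_j$ is a linear image of $\cA$. It therefore has kurtosis at most $\kappa$, and it is centered Gaussian if $\cA$ is. For (1), Theorem~\ref{thm:flanders} gives projections with $\rank P_j+\rank Q_j\le s$ and
\[
\sum_j\E\|P_j^\perp X_jQ_j^\perp\|_F^2\le(1+\eps)\,\E\,\cE_r(\cA;M).
\]
By \eqref{eq:cover}, $\cE_s(\cA;S)\le\sum_j\|P_j^\perp Z_{\pi(j)}Q_j^\perp\|_F^2$ for every permutation $\pi$. Lemma~\ref{lem:transfer} now proves (1).

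For $\cE^{\tot}$, apply Theorem~\ref{thm:flanders} once, to $\bdiag(\cA\times_3M)$. The resulting projections have blocks $P_j,Q_j$ with $\sum_j(\rank P_j+\rank Q_j)\le s$. Permuting the blocks does not change this sum, so Lemma~\ref{lem:transfer} and \eqref{eq:cover} apply as before. Both versions of (2) follow in the same way from Theorem~\ref{thm:gauss}.
\end{proof}

In part (2), the choice $s=r$ gives rank $2r$ and ratio $1920\lambda r^3$. For $0<\eps\le1$, the choice $s=\lfloor(1+\eps/2)r\rfloor$ gives rank at most $(2+\eps)r$ and ratio at most $1920\lambda(2/\eps)^3$.

\begin{remark}
The proof uses only the approximations $P_jZ_{\pi(j)}+P_j^\perp Z_{\pi(j)}Q_j$. The bounds are therefore achieved, over $\bbC$, by a fixed linear map that computes no SVD of the sample.
\end{remark}

\subsection{Examples}

Two examples show that the increases in rank are needed. In both, $n_3\ge2$, the group acts by cyclic shifts, $S$ is the unitary Fourier matrix, and the competitor is $M=I$.

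\begin{example}[The factor $2$ is sharp]\label{ex:two}
Let $g_0,\dots,g_{n_3}$ be independent real standard Gaussians, let $b>0$, and set
\[
\cA_{:,:,k}=\begin{bmatrix}bg_0&g_k\\ g_k&0\end{bmatrix}\otimes I_r.
\]
This tensor is centered, Gaussian, and stationary. The $2\times2$ factor has determinant $-g_k^2$, and its larger singular value is at least $\max\{b|g_0|,|g_k|\}$. Its smaller singular value is thus at most $\min\{|g_k|,g_k^2/(b|g_0|)\}$. By dominated convergence,
\[
\E\,\cE^{\tot}_{n_3r}(\cA;I)\le\E\,\cE_r(\cA;I)\longrightarrow0\qquad\text{as } b\to\infty.
\]
In each of the $n_3-1$ nonconstant Fourier slices, the term $bg_0$ cancels. Such a slice has $2r$ singular values equal to $|\widehat g_j|$, where $\widehat g_j=\sum_kS_{jk}g_k$. Hence, for every $b$,
\[
\E\,\cE_{2r-1}(\cA;S)\ge n_3-1,\qquad \E\,\cE^{\tot}_{2(n_3-1)r-1}(\cA;S)\ge\E\min_{j\ge2}|\widehat g_j|^2>0.
\]
No bound on the error ratio is possible at rank $2r-1$, even one that depends on the dimensions. Letting $n_3$ grow shows that the factor $2$ is also sharp for $\cE^{\tot}$.
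\end{example}

\begin{example}[The dependence on $\kappa$ is sharp]\label{ex:kappa}
Let $J$ be uniform on $\mathbb Z/n_3$, and let $\cA_{:,:,k}=e_{k+J}e_{k+J}^\top\otimes I_r$, with indices taken modulo $n_3$. This tensor is stationary and is a linear image of the random standard basis vector $\xi=e_J$. For $q(x)=x^\top Bx$ with $B$ symmetric,
\[
\E\,q(\xi)^2\le\|B\|_F^2/n_3,\qquad \E\,q(\widetilde\xi)^2\ge2\|B\|_F^2/n_3^2.
\]
So $\kappa(\cA)\le\kappa:=n_3/2$ by Lemma~\ref{lem:kurt}. We have $\cE_r(\cA;I)=0$, while every Fourier slice has $2\kappa r$ singular values equal to $n_3^{-1/2}$. Rank $2\kappa r$ is therefore necessary for a finite error ratio. By Theorem~\ref{thm:main} with $\eps$ large, any fixed multiple of $\kappa r$ greater than $6\kappa r$ is sufficient.
\end{example}

\subsection{Representations with Multiplicities}

With repeated irreducibles, symmetry no longer determines the transform. It still restricts the search if redundant transforms are allowed. For a tall matrix $N$ with $N^HN=I$, define $\cE_s(\cA;N)$ by summing the tails of all slices of $\cA\times_3N$. Mapping the truncated slices back by the contraction $N^H$ approximates $\cA$ with at most this squared error.

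\begin{proposition}
Let $\bbF=\bbC$, let $\rho$ be any unitary representation, and let $\cA$ be $\rho$-stationary with $\kappa(\cA)\le\kappa$. For every unitary $M$ there is a matrix $N$ with $N^HN=I$ such that each column of $N^H$ lies in an irreducible subrepresentation, and the two bounds for $\cE$ in Theorem~\ref{thm:main} hold with $N$ in place of $S$ and $\lambda=1$. As before, the second bound requires $\cA$ to be centered Gaussian.
\end{proposition}

\begin{proof}
Decompose $\bbC^{n_3}$ orthogonally as $\bigoplus_i\bbC^{m_i}\otimes V_i$, with pairwise nonisomorphic irreducibles $V_i$. By Schur's Lemma, each $\Gamma_\ell$ has the form $\bigoplus_i\Gamma_{\ell,i}\otimes I$. Let $\Pi_1,\Pi_2,\dots$ be the projections onto the spaces $\bbC^{m_i}\otimes e$, where $e$ runs through an orthonormal basis of each $V_i$. They sum to $I$ and commute with every $\Gamma_\ell$.

Let $N$ be the vertical concatenation of the matrices $M\Pi_a$. Then $N^HN=I$, and every nonzero column of $N^H$ has the form $v\otimes e$, which lies in the irreducible subspace $v\otimes V_i$. Let $X_j$ and $X_{j,a}$ be the $j$-th slices of $\cA\times_3M$ and $\cA\times_3(M\Pi_a)$. Since $\Gamma_\ell=\sum_a\Pi_a\Gamma_\ell\Pi_a$, equation \eqref{eq:gamma} gives
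\[
\sum_a\E\|P_j^\perp X_{j,a}Q_j^\perp\|_F^2=\E\|P_j^\perp X_jQ_j^\perp\|_F^2
\]
for any projections $P_j,Q_j$. Choose them by Theorem~\ref{thm:flanders} or~\ref{thm:gauss}, sum over $j$, and apply \eqref{eq:cover}.
\end{proof}

\section{Applications}\label{sec:apps}

We apply the same tools to the nuclear norm, to data that are not periodic, and to transforms fitted to the sample.

\subsection{Application 1: The $\starM$-Nuclear Norm}

For $0<p<2$, let $\|\cA\|_{M,p}^p$ be the sum of the $p$-th powers of the singular values of $\bdiag(\cA\times_3M)$. The case $p=1$ is the $\starM$-nuclear norm, which is the value of a $\starM$-semidefinite program \cite{DN}. Minimizing its expectation over $M$ is thus a bilevel problem of the kind proposed in \cite{DN}, with all entries observed. The next theorem shows that, for stationary data, the symmetry-adapted basis solves this problem up to a factor $2\sqrt{3\kappa}$.

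\begin{theorem}\label{thm:nuclear}
Let $\kappa(\cA)\le\kappa$, and let $S$ be $\lambda$-decorrelating for $\cA$. For every fixed $M\in\Ogroup_{n_3}(\bbF)$ and $0<p<2$,
\[
\E\|\cA\|_{S,p}^p\le2\lambda(3\kappa)^{1-p/2}\,\E\|\cA\|_{M,p}^p.
\]
\end{theorem}

\begin{proof}
For $t>0$, put $\phi_t(X)=\sum_i\min\{\sigma_i(X)^2,t\}$. Then $\phi_t(X)\le ts+\tail_s(X)$ for every integer $s\ge0$. Let $X_j$ and $Z_k$ be as in Lemma~\ref{lem:transfer}. Apply Lemma~\ref{lem:scale} to each $X_j$ with $\tau=2t$, obtaining $Y_j$, $\mu_j$, $P_j$, and $Q_j$. By \eqref{eq:cover}, Lemma~\ref{lem:transfer}, and \eqref{eq:scale1},
\[
\sum_k\E\,\phi_t(Z_k)\le\sum_j\Big(t(\rank P_j+\rank Q_j)+\lambda\,\E\|P_j^\perp X_jQ_j^\perp\|_F^2\Big)\le\lambda\sum_j\mu_j.
\]
The inequality $\min\{x,c\}\ge x-x^2/(4c)$ and \eqref{eq:scale2} give
\[
\E\,\phi_{3\kappa t}(X_j)\ge\E\,\phi_{3\kappa t}(Y_j)\ge\mu_j-\frac{6\kappa t\mu_j}{12\kappa t}=\frac{\mu_j}{2}.
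\]
Hence $\sum_k\E\,\phi_t(Z_k)\le2\lambda\sum_j\E\,\phi_{3\kappa t}(X_j)$ for every $t>0$. Integrate against $t^{p/2-2}\,dt$ and use
\[
\int_0^\infty\min\{x,ct\}\,t^{p/2-2}\,dt=\frac{4}{p(2-p)}\,c^{1-p/2}x^{p/2}.\qedhere
\]
\end{proof}

In Example~\ref{ex:kappa}, the ratio of the two expectations is $(2\kappa)^{1-p/2}$. For $\lambda=1$, the constant in Theorem~\ref{thm:nuclear} is therefore within a factor $3$ of the best possible whenever $2\kappa$ is an integer.

\subsection{Application 2: The Discrete Cosine Transform}

The frames of a video are usually not periodic, and the cosine transform is then the standard choice. It is classically motivated as an approximation to the Karhunen--Lo\`eve transform of a Markov signal \cite{ANR}. We need a uniform version of that fact. Let $C$ be the orthogonal cosine transform of type II. Its first row is constant, and its rows diagonalize the form $\Lambda(x)=\sum_{k<n_3}(x_{k+1}-x_k)^2$ \cite{St}.

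\begin{proposition}\label{prop:dct}
Let $(\omega_k)$ be a stationary reversible Markov chain whose transition operator is positive semidefinite on $L^2$. Let $\cA_{:,:,k}=\Phi(\omega_k)$, where $\Phi$ is a real matrix-valued function with finite fourth moments. Then $C$ is $7$-decorrelating for $\cA$ over $\bbR$. Consequently, Theorems~\ref{thm:main} and~\ref{thm:nuclear} apply with $\bbF=\bbR$, $S=C$, and $\lambda=7$.
\end{proposition}

The hypothesis on the chain holds for a stationary reversible process in continuous time, sampled at equal steps.

\begin{proof}
Assume $n=n_3\ge2$. By the spectral theorem for the transition operator, each $\Gamma_\ell$ is a nonnegative mixture of the matrices $T_\theta=(\theta^{|j-k|})_{j,k}$ with $0\le\theta\le1$. By linearity and continuity, it suffices to treat $T_\theta$ with $\theta<1$. Put $\delta=1-\theta$. The inverse of $T_\theta$ is tridiagonal, with quadratic form
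\[
q(x):=(1-\theta^2)\,x^\top T_\theta^{-1}x=\delta^2\|x\|^2+\theta\Lambda(x)+\theta\delta(x_1^2+x_n^2).
\]
Write $x=c\mathbf 1+y$ with $\sum_ky_k=0$. The piecewise linear interpolant $\varphi$ of $y$ vanishes somewhere on $[1,n]$, and $\int\varphi^2\le\|y\|^2$. Therefore $y_1^2+y_n^2\le2\int|\varphi\varphi'|\le2\|y\|\Lambda(y)^{1/2}$.

Set $v=\sqrt{\theta\delta}\,(c,c)$ and $z=\sqrt{\theta\delta}\,(y_1,y_n)$. Then $\|z\|^2\le\delta^2\|y\|^2+\theta^2\Lambda(y)$, so the number $m=\delta^2\|x\|^2+\theta\Lambda(x)-\|z\|^2$ is nonnegative. We compare
\[
q(x)=m+\|z\|^2+\|v+z\|^2\qquad\text{with}\qquad q_0(x)=m+\|z\|^2+\|v\|^2.
\]
The form $q_0(x)=\delta^2\|x\|^2+\theta\Lambda(x)+2\theta\delta c^2$ is positive definite and diagonal in the cosine basis. The matrix $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$ has eigenvalues $c_\pm=(3\pm\sqrt5)/2$, so $c_-q_0\le q\le c_+q_0$. Inverting, we obtain a positive diagonal matrix $D$ with $c_+^{-1}D\preceq CT_\theta C^\top\preceq c_-^{-1}D$. It follows that
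\[
\Diag(CT_\theta C^\top)\preceq c_-^{-1}D\preceq(c_+/c_-)\,CT_\theta C^\top,
\]
and $c_+/c_-=(7+3\sqrt5)/2<7$.
\end{proof}

\subsection{Application 3: Learned Transforms}

By conditioning, Theorem~\ref{thm:main} covers every unitary $M$ learned from training data independent of $\cA$. A transform fitted to $\cA$ itself can do better. For instance, it can rotate a single tube onto one coordinate. For centered Gaussian tensors, the gain is bounded by an additive term.

\begin{proposition}\label{prop:learned}
Let $\cA$ be centered Gaussian, and let $\nu^2$ be the largest variance of $\re\langle\cB,\cA\rangle$ over $\|\cB\|_F=1$. With both minima taken over $\Ogroup_{n_3}(\bbF)$,
\[
\min_M\big(\E\,\cE_r(\cA;M)\big)^{1/2}\le\E\min_M\cE_r(\cA;M)^{1/2}+5\nu n_3\sqrt{\log(3n_1n_2)}.
\]
The same holds for $\cE^{\tot}$.
\end{proposition}

\begin{proof}
The function $d_M=\cE_r(\cA;M)^{1/2}$ is the distance from $\cA\times_3M$ to a fixed set. It is thus $1$-Lipschitz in $\cA$, and $|d_M-d_{M'}|\le\|M-M'\|_2\|\cA\|_F$. Put $\delta=(n_1n_2)^{-1/2}$. By a volume comparison, $\Ogroup_{n_3}(\bbF)$ has a $\delta$-net $\mathcal N$ in the operator norm with at most $(3/\delta)^{2n_3^2}$ points. The Gaussian Poincar\'e and concentration inequalities \cite{BLM} give
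\[
(\E\,d_M^2)^{1/2}\le\E\,d_M+\nu,\qquad \E\max_{M\in\mathcal N}(\E\,d_M-d_M)\le\nu\sqrt{2\log|\mathcal N|}.
\]
Also $\delta\,\E\|\cA\|_F\le\nu\sqrt{2n_3}$. Adding the three errors, we find
\[
\min_M(\E\,d_M^2)^{1/2}\le\E\min_Md_M+\nu\Big(1+\sqrt{2n_3}+2n_3\sqrt{\log(3/\delta)}\Big),
\]
which implies the claim. The proof for $\cE^{\tot}$ is identical.
\end{proof}

\section{Conclusions and Future Work}

For data that are stationary under a multiplicity-free representation, the symmetry-adapted basis matches the expected error of every fixed unitary transform, up to a constant, once the rank is multiplied by a factor proportional to the matrix kurtosis. For centered Gaussian data, the threshold for this factor is exactly $2$. In this setting, a large gain in rank from optimizing $M$ requires either a failure of stationarity or a large kurtosis.

Several questions remain open. We do not know whether rank exactly $2r$ gives an error ratio independent of $r$ for Gaussian tensors, or whether the threshold $2$ persists for log-concave tensors. Our results also assume that all entries are observed. It would be interesting to find a corresponding comparison for the tensor completion programs of \cite{DN}.

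\appendix

\section{Proof of Lemma~\ref{lem:levi}}\label{app}

The function $f$ is smooth on $\bbR$, equals $x$ for $x\le1$, and has bounded first and second derivatives. For a function $\varphi$, write $\varphi[x,x']=(\varphi(x)-\varphi(x'))/(x-x')$, with $\varphi[x,x]=\varphi'(x)$. On Hermitian matrices, $B\mapsto\tr f(B)$ has gradient $f'(B)$. By the Daleckii--Krein formula \cite[Section V.3]{Bh}, the map $B\mapsto f'(B)$ is $C^1$, and its derivative at a diagonal matrix with entries $x_i$ multiplies entry $(i,j)$ by $f'[x_i,x_j]$. These multipliers are bounded by $\sup|f''|$. The chain rule now gives the regularity and growth of $\psi$. The formula for $\frac{d}{dt}\psi(e^tZ)$ follows from $xf'(x)=h(x)$.

Neither side of \eqref{eq:levi} changes if we pad $Z$ and $A$ with zeros, or multiply both by the same unitary matrices. We may therefore assume that $Z$ is square and diagonal, with nonnegative entries $\sigma_i$. Put $x_i=\sigma_i^2$ and $B(z)=(Z+zA)^H(Z+zA)$. Then
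\[
\frac{\partial}{\partial\bar z}\,\psi(Z+zA)=\tr\big(f'(B(z))\,A^H(Z+zA)\big),\qquad \frac{\partial B}{\partial z}(0)=Z^HA.
\]
Differentiating once more gives
\[
\mathcal L_Z(A)=\sum_{i,j}\big(f'(x_j)+x_i\,f'[x_i,x_j]\big)|A_{ij}|^2=\sum_{i,j}h[x_i,x_j]\,|A_{ij}|^2.
\]
All the coefficients are nonnegative, because $h$ is nondecreasing. They equal $1$ when $x_i\le1$ and $x_j\le1$. Keeping only those terms proves \eqref{eq:levi}. \qed

\end{document}
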